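\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Certified Clearing Times for All Well-Conditioned Line Faults of a Lossless Grid in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening every line of a power network for transient stability by simulation takes time quadratic in the network size. Simulation-free Lyapunov certificates avoid the integration, but they are conservative. We show that, for self-clearing line faults in the lossless structure-preserving model, the cost of one contingency can be made polylogarithmic in the network size without any intrinsic conservativeness. A randomized algorithm receives a budget $B$ and builds one table of linear responses in nearly linear time. From this table it computes, for each contingency, a clearing time that with high probability does not exceed the true critical clearing time (CCT). Up to an error $1/B$, it certifies every interval of clearing times on which the normalized fault size, amplitude, settling time and conditioning of the transients are at most $B$. The estimate therefore approaches the CCT as the horizon and the budget grow. The costs are polynomial in $B$ and polylogarithmic in the stiffness of the loads, and the topology is arbitrary. Under the Orthogonal Vectors Hypothesis, no algorithm with these guarantees screens lists of multi-line faults in truly subquadratic time with a subpolynomial dependence on $B$. The results are asymptotic, and the exponents are large.
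\end{abstract}

\section{Introduction}

For each entry of a long contingency list, an operator needs to know how long the fault may last before the network fails to return to its operating point. Time-domain integration answers this question by updating every line at every step. With $|\cE|$ lines and one contingency per line, the work is at least of order $|\cE|^2$.

Direct methods \cite{Chiang} replace the post-fault integration by an energy comparison, but they keep the fault-on integration. Vu, Al Araifi, Elmoursi and Turitsyn \cite{Vu} removed that step as well. They bound the growth of a Lyapunov function during the fault and obtain a lower bound on the critical clearing time (CCT) from a semidefinite program; see also \cite{VuRobust}. The program has the dimension of the whole network, and on their 9-bus example it certifies about half of the true CCT.

Other methods give up rigor, accuracy or scalability. Convex energy thresholds \cite{Backhaus,Chertkov} are rigorous, but they confine the motion to a prescribed polytope. Algebraic approximations \cite{Roberts} and single-machine equivalents \cite{Mester} carry no guarantee in multimachine systems. Moment hierarchies \cite{Josz} converge, but their size grows quickly with the number of buses. The recent dynamic screening method of \cite{Almada} works with linearized equations. We know of no earlier method that certifies clearing times arbitrarily close to the CCT at a cost per contingency sublinear in the network size.

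The objective of this paper is to construct such a method for the model and the faults of \cite{Vu}, with unchanged injections. The nonlinear part of the power flows is an average over lines drawn in proportion to their linearized energy. For a disturbance of bounded energy, a few sampled lines therefore represent it, however far the disturbance has spread. These lines can be drawn from a table of linear responses shared by all contingencies. The same table shows how strongly the transient amplifies errors, and this turns an approximate trajectory into a certificate. The computation for one contingency still steps through time, but it never forms a state of the network. Its cost depends polynomially on a budget $B$. A budget that is too small makes the answer conservative, but does not affect its validity.

Several ingredients are borrowed. Keeping the nonlinearity only in a small part of a system is a known idea in model reduction \cite{DEIM,Osipov}. Length-squared sampling comes from \cite{FKV,Tang}, and its implementation by linear sketches from \cite{CCF,AKO,JW}. Random projections were combined with Laplacian solvers in \cite{SS}. Energy coordinates like ours are used for linear oscillator networks in \cite{Babbush}. The final verification follows the principle of a posteriori shadowing \cite{ChowPalmer}, and fast loads are handled by a time-dependent Yosida regularization.

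Section \ref{sec:model} states the problem. Section \ref{sec:main} presents the main theorem and the algorithm. Section \ref{sec:budget} bounds the budget in several situations and gives a lower bound on the cost of screening. Section \ref{sec:end} discusses what remains open. The technical proofs are in the Appendix.

\section{Structure-Preserving Model and Screening Problem}
\label{sec:model}

Consider a connected network with line set $\cE$, in which parallel lines are allowed. Line $e$ has incidence vector $b_e$, capacity $a_e>0$ and angle $\delta_e=b_e^T\delta$. With fixed voltages and no losses, the structure-preserving model \cite{BergenHill} is
\begin{equation}\label{eq:swing}
m_k\ddot\delta_k+d_k\dot\delta_k+\sum_{e\in\cE}a_e(b_e)_k\sin\delta_e=P_k .
\end{equation}
Here $d_k>0$, generators have $m_k>0$, and loads have $m_k=0$. An equilibrium $\delta^*$ with $|\delta_e^*|\le\lambda<\pi/2$ is given, and we put $c=\cos\lambda$.

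A contingency is a set $\cF\subset\cE$, and $a_\cF=\sum_{e\in\cF}a_e$. The system starts at the equilibrium. The lines of $\cF$ are removed at time $0$ and restored at time $s$. We call $s$ \emph{stable} if all speeds tend to zero and every $\delta_e$ tends to $\delta^*_e$ as a real number. The CCT is
\[
\tau^*(\cF)=\sup\{\tau:\text{ every }s\in[0,\tau]\text{ is stable}\}.
\]
No angle limit is imposed during the transient.

Let $w_e=a_e\cos\delta_e^*$, let $C$ have rows $\sqrt{w_e}\,b_e^T$, and let $L=C^TC$. We choose the units of power and time so that
\begin{equation}\label{eq:units}
b_e^TL^+b_e\le1,\qquad 2\sum_{e\ni k}a_e\le m_k
\end{equation}
for every line $e$ and every generator $k$. This is always possible. The best power unit can be found within a factor of two in nearly linear time \cite{SS}.

Subscripts $G$ and $L$ refer to generators and loads. Let $M$ be the diagonal matrix of generator inertias and $D=\mathrm{diag}(d_k)$. The state is
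\[
z=(u,v)=\big(C(\delta-\delta^*),\,M^{1/2}\dot\delta_G\big),\quad u\in\mathrm{range}\,C .
\]
For $\alpha_e=(CL^+b_e,0)$ and $y_e=\delta_e-\delta_e^*$ we have
\begin{equation}\label{eq:atoms}
y_e=\alpha_e^Tz,\quad\|\alpha_e\|\le1,\quad\sum_ew_e\alpha_e\alpha_e^Tz=(u,0).
\end{equation}
The energy of the network without the lines of $\cF$ is
\[
V_\cF=\tfrac12\|v\|^2+\sum_{e\notin\cF}a_e(\cos\delta_e^*-\cos\delta_e)-\sum_{e}a_ey_e\sin\delta_e^*.
\]
With $V=V_\cF$ during the fault and $V=V_\emptyset$ afterwards, \eqref{eq:swing} becomes
\begin{equation}\label{eq:flow}
\dot z=A\nabla V(z),\qquad A=J-\Theta,
\end{equation}
where $\Theta=\mathrm{diag}(C_LD_L^{-1}C_L^T,\,M^{-1}D_G)\succeq0$ and
\[
J=\begin{bmatrix}0&C_GM^{-1/2}\\-M^{-1/2}C_G^T&0\end{bmatrix}.
\]
By \eqref{eq:units}, $\|J\|\le1$. The norm of $\Theta$ may be very large, because loads can relax much faster than generators swing. We measure this by the \emph{stiffness}
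\[
S=2+\max\Big\{\max_{k\in G}\frac{d_k}{m_k},\ \max_{k\notin G}\frac{2\sum_{e\ni k}a_e}{d_k}\Big\}\ge2+\|\Theta\|.
\]
Since $a_e\le w_e/c$, relation \eqref{eq:atoms} gives $\|\nabla V(0)\|\le a_\cF$ and the following bounds on the Hessian $Q=\nabla^2V$:
\begin{equation}\label{eq:hess}
\|Q(z)\|\le1/c,\qquad\|Q(z)-Q(z')\|\le\|z-z'\|/c .
\end{equation}
These bounds give a target ball whose radius does not depend on the network size (Appendix \ref{app:ball}).

\begin{lemma}\label{lem:ball}
A post-fault solution with $\|z(0)\|\le c/2$ satisfies $\|z(t)\|\le\sqrt2\|z(0)\|$ for $t\ge0$ and tends to zero.
\end{lemma}

We next say which transients fit a budget. Put $N=(I+\Theta)^{-1}$. The \emph{gain} of a matrix function $Q(t)$ on $[0,t_1]$ is the $L^2$ operator norm of the map $r\mapsto\xi$ defined by
\begin{equation}\label{eq:gain}
\dot\xi=A(Q(t)\xi+r),\qquad\xi(0)=0 .
\end{equation}

\begin{definition}
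A solution $x$ of \eqref{eq:flow} is \emph{$B$-regular} on $[0,t_1]$ if on that interval
\begin{itemize}
\item[(R1)] $\|x(t)\|\le B$;
\item[(R2)] $Q(x(t))+BN\succeq I/B$;
\item[(R3)] the gain of $Q(x(t))$ is at most $B$.
\end{itemize}
A contingency is \emph{$(T,B)$-regular up to} $\tau\le T$ if two conditions hold. The fault-on solution is $B$-regular on $[0,\tau]$. For every $s\le\tau$, the post-fault solution, with time counted from clearing, is $B$-regular on $[0,T]$ and has $\|x(T)\|\le c/4$.
\end{definition}

\begin{remark}
Condition (R1) allows energies of order $B^2$, whereas Lemma \ref{lem:ball} covers only energies of order $c^2$. Condition (R3) bounds the sensitivity of the transient to small errors in the line flows. The matrix $N$ is close to $I$ on slowly relaxing directions and close to $0$ on fast ones. Thus (R2) asks for convexity of the energy only along the fast directions. It holds automatically when $B\ge S(1+1/c)$, because $N\succeq I/S$. Regular transients may leave the polytope $|\delta_e|\le\pi/2$ and may last for many swings.
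\end{remark}

\section{Contingency Screening without Network Simulations}
\label{sec:main}

\subsection{Main Result}

We count real arithmetic, elementary functions, comparisons, table lookups and draws from standard distributions as single operations.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:swing} in the units \eqref{eq:units}. Let $T\ge1$, $B\ge\max\{100,T,1/c\}$ and $0<\nu<1/2$, and put
\[
\Pi=B\log(S|\cE|/\nu).
\]
A randomized algorithm builds a table in an expected $|\cE|\,\Pi^{O(1)}$ operations. Given any contingency with $|\cF|\le B$ and $a_\cF\le B$, it then computes a number $\hat\tau(\cF)$ in $\Pi^{O(1)}$ operations. With probability at least $1-\nu$, the following hold for all these contingencies at once:
\begin{itemize}
\item[(i)] $\hat\tau(\cF)\le\tau^*(\cF)$;
\item[(ii)] $\hat\tau(\cF)\ge\tau-1/B$ if $\cF$ is $(T,B)$-regular up to $\tau$.
\end{itemize}
The exponents are absolute constants.
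\end{theorem}

Statement (i) needs no regularity. For a fixed budget, a list of $K$ contingencies costs $|\cE|+K$ operations up to logarithmic factors. Integrating them one by one costs at least $|\cE|K$.

\subsection{Sampling the Nonlinear Power Flows}

Let $\phi_e(y)=[\sin(\delta_e^*+y)-\sin\delta_e^*]/\cos\delta_e^*-y$. Draw a line $e$ with probability $u_e^2/\|u\|^2=w_ey_e^2/\|u\|^2$. Then
\begin{equation}\label{eq:sample}
\nabla V_\cF(z)-z=\|u\|^2\,\mathbb{E}\Big[\frac{\phi_e(y_e)}{y_e^2}\alpha_e\Big]-\sum_{e\in\cF}a_e\sin\delta_e\,\alpha_e .
\end{equation}
The vector in the expectation has norm at most $1/(2c)$. The number of samples needed to estimate it therefore does not depend on $|\cE|$. A linear system driven by such sampled forces has states that are short combinations of its responses to the vectors $\alpha_e$. We store only the coefficients of these combinations.

\subsection{Tracking One Stage of the Transient}

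The following routine is used for both stages. It receives $V$, a starting state $z_0$ with $\|z_0\|\le3B$, and a small $\eps>0$. Put
\[
\ell(t)=t+\ell_0,\quad\mu(t)=\eps\ell(t),\quad t_j=\ell_0\big((1+\eps^2)^j-1\big),
\]
where $\ell_0\le S^{-2}$ is the largest value for which $T$ is a mesh point. The mesh has $O(\eps^{-2}\log(TS))$ cells, and $\ell(T)/\ell_0\le4TS^2$. With $\mu_j=\mu(t_j)$, cell $j$ has length $\eps\mu_j$. The matrices $R_j=(I-\mu_jA)^{-1}$ are contractions, because $A+A^T\preceq0$.

At step $j$ the routine forms a vector $g_j$ and a matrix $H_j=U_j\Sigma_jU_j^T$. The vector is a short combination of the $\alpha_e$. The columns of $U_j$ are multiples of a few $\alpha_e$, and $\Sigma_j$ is a diagonal matrix of signs. They are meant to satisfy
\begin{equation}\label{eq:acc}
\begin{gathered}
\|z_j+g_j-\nabla V(z_j)\|\le\eps,\\
\|I+H_j-Q(z_j)\|\le\eps,\qquad\|U_j\|^2\le4B .
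\end{gathered}
\end{equation}
The next state is
\begin{equation}\label{eq:step}
z_{j+1}=z_j+\eps(R_j-I)(z_j+g_j).
\end{equation}
We write $\bar z(t)$ for the piecewise linear interpolant of the states.

Let $\cG^\circ$ send a function with cell averages $r_j$ to the step function with values
\[
\xi_0=0,\qquad\xi_{j+1}=\xi_j+\eps(R_j-I)(\xi_j+r_j).
\]
Regard $U$ and $\Sigma$ as step functions. In the orthonormal basis of $L^2$ step functions, $\Gamma^\circ=U^T\cG^\circ U\Sigma$ is a small, strictly block triangular matrix. Also put
\[
Z=(I+BN)^{-1},\quad\lambda_j=\min\{1,\lambda_{\min}(I+Z^{\frac12}H_jZ^{\frac12})\}.
\]
Step $j$ includes three tests, and the routine stops at the first failure.
\begin{itemize}
\item[(T1)] The estimate of $\|z_j\|$ is at most $2B$.
\item[(T2)] The estimate of $\lambda_j$ is at least $B^{-3}$.
\item[(T3)] The estimate $\hat\Gamma$ of $\Gamma^\circ$ on $[0,t_{j+1}]$ satisfies $\|(I-\hat\Gamma)^{-1}\|\le B^3$.
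\end{itemize}
The routine \emph{reaches} $t_k$ if all steps $j<k$ pass. A run is \emph{accurate} if \eqref{eq:acc} holds and all estimates of $\|z_j\|$, $\lambda_j$ and $\Gamma^\circ$ have error at most $\eps$. The next lemma is proved in Appendix \ref{app:track}.

\begin{lemma}\label{lem:track}
There is an absolute constant $C_0\ge2$ with the following property. Let $\eta\le B^{-C_0}$ and $\eps=\eta^5$. Consider an accurate run and a solution $x$ of \eqref{eq:flow} with $\|x(0)-z_0\|\le\eps$.
\begin{itemize}
\item[(a)] If the routine reaches $t_k$, then $\|x-\bar z\|\le\eta$ on $[0,t_k]$, and $\|z_{j+1}-z_j\|\le\eta$ for $j<k$.
\item[(b)] If $x$ is $B$-regular on $[0,t_k]$, then the routine reaches $t_k$.
\end{itemize}
\end{lemma}

\subsection{Estimation of the Critical Clearing Time}

Set $\eta_2=B^{-C_0}$, $\eps_2=\eta_2^5$, $\eta_1=\eps_2/2$ and $\eps_1=\eta_1^5$.

\textbf{Procedure:}
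\begin{itemize}
\item[1)] Run the routine with $V_\cF$ and $\eps_1$ from the origin. Denote its mesh points and states by $t_i$ and $z_i$.
\item[2)] For each reached $t_i$ with $i\ge1$, run the routine with $V_\emptyset$ and $\eps_2$ from $z_i$. Accept $i$ if this run reaches $T$ and the estimated norm of its final state is at most $c/3$.
\item[3)] Return the largest $t_k$, $k\ge0$, such that $1,\dots,k$ are all accepted.
\end{itemize}

The implementation is given in Appendix \ref{app:table}, where we prove the following.

\begin{lemma}\label{lem:table}
A random table, independent of $\cF$, can be built in an expected $|\cE|\,\Pi^{O(1)}$ operations with the following property. For each $\cF$ with $|\cF|,a_\cF\le B$, the Procedure takes $\Pi^{O(1)}$ operations, and all its runs are accurate with probability at least $0.9$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Suppose that all runs for $\cF$ are accurate. Let $i$ be accepted and let $s\in[t_{i-1},t_i]$. By Lemma \ref{lem:track}(a), the true fault-cleared state is within $2\eta_1=\eps_2$ of $z_i$. Applying the same statement to the second stage, we find that the true state $T$ time units later has norm at most $c/3+\eps_2+\eta_2\le c/2$. By Lemma \ref{lem:ball}, $s$ is stable. This proves (i).

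Suppose also that $\cF$ is regular up to $\tau$. By Lemma \ref{lem:track}, the first run reaches every $t_i\le\tau$, and the run from each such $z_i$ reaches $T$. Its final estimate is at most $c/4+\eta_2+\eps_2\le c/3$, so $i$ is accepted. The cells are shorter than $1/B$, which proves (ii).

Finally, build $O(B\log(|\cE|+1)+\log(1/\nu))$ independent tables and return the median answer. The correct answers for one $\cF$ form an interval, and there are at most $(|\cE|+1)^B$ contingencies. Hoeffding's inequality and a union bound give the stated probability.
\end{IEEEproof}

\section{Analytical Illustrations}
\label{sec:budget}

\subsection{Size of the Budget}

The following statements are proved in Appendix \ref{app:budget}.

\begin{proposition}\label{prop:budget}
(a) For every $\tau<\tau^*(\cF)$ and every sufficiently large $T$, the contingency $\cF$ is $(T,B)$-regular up to $\tau$ for all sufficiently large $B$.

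(b) Suppose that $\tau^*<\infty$, and that at time $\tau^*$ the fault-on trajectory crosses transversally the stable manifold of a hyperbolic post-fault equilibrium with one unstable direction. Suppose that the unstable branch on the side of earlier clearing tends to $z=0$. Then, as $\epsilon\to0$, $\cF$ is regular up to $\tau^*-\epsilon$ with $T=O(\log(1/\epsilon))$ and $B=\epsilon^{-O(1)}$. The constants depend on the network and on $\cF$.

(c) Suppose that for all $s\le\tau$ every line angle stays in $[-\lambda',\lambda']$, where $\lambda\le\lambda'<\pi/2$. Suppose also that $\sum_{e\notin\cF}w_eb_eb_e^T\succeq\kappa L$ with $0<\kappa\le1$. Then $\cF$ is regular up to $\tau$ for some $T$ and $B$ that depend only on $\lambda'$, $\kappa$, $\tau$, $|\cF|$, $a_\cF$ and $\chi=\max_km_k/d_k$.
\end{proposition}

By (a), all the conservativeness of $\hat\tau$ comes from the finite horizon and budget. Part (b) is the situation assumed by the controlling unstable equilibrium method \cite{Chiang}. There the CCT is certified to accuracy $\epsilon$ at a cost polynomial in $1/\epsilon$, and the equilibrium is never computed. In (c) the budget does not otherwise depend on the size, the topology or the load damping. This a priori value is exponential in $T$, but the algorithm measures the actual sensitivity and can succeed with a smaller one.

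\subsection{A Quadratic Barrier}

The Orthogonal Vectors Hypothesis concerns two lists of $K$ vectors in $\{0,1\}^q$, with $q=\lceil\log^2K\rceil$. It states that for no $\sigma>0$ can a randomized algorithm decide in time $O(K^{2-\sigma})$ whether some vector of the first list is orthogonal to some vector of the second. It follows from the randomized Strong Exponential Time Hypothesis \cite{Williams}. We understand it in the same machine model as the screening algorithm.

\begin{theorem}\label{thm:lower}
Assume this hypothesis and let $\sigma>0$. No algorithm that receives a network, $T$, $B$ and $K$ contingencies as in Theorem \ref{thm:main} can achieve (i) and (ii) for all of them, with probability $2/3$, in time $(|\cE|+K)^{2-\sigma}(BS)^{o(1)}$.
\end{theorem}

The proof, in Appendix \ref{app:lower}, uses first-order buses and faults on $O(\log^2K)$ lines. Thus the stiffness can enter through a logarithm, but the budget cannot.

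\section{Conclusions and Path Forward}
\label{sec:end}

For regular self-clearing faults in a lossless network, one shared table of linear responses replaces the simulation of each contingency. The resulting bounds are valid with high probability and approach the true CCT.

The exponents in our proofs are far too large for direct use, and we report no numerical experiments. Higher-order stepping and reuse of samples are natural ways to reduce them. Losses and voltage control are not covered. They require substitutes for Lemma \ref{lem:ball} and for the dissipation estimates in the Appendix. Permanent faults require a target ball around an equilibrium that depends on the contingency. It also remains open whether the worst $k$-line fault can be found without enumerating the candidates.

\section{Appendix}

In Appendices \ref{app:track} and \ref{app:table}, $X\lesssim Y$ means $X\le B^{O(1)}Y$ with an absolute exponent that does not depend on $C_0$. The constant $C_0$ is chosen last, and $\eps\le\eta\le B^{-C_0}$. We write $|\xi|^2=\xi^TN\xi$, and $\|\cdot\|_2$ is the $L^2$ norm in time.

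\subsection{Proof of Lemma \ref{lem:ball}}
\label{app:ball}

For $V=V_\emptyset$ we have $V(0)=0$, $\nabla V(0)=0$ and $Q(0)=I$. By \eqref{eq:hess}, on the ball $\|z\|\le c$,
\[
\tfrac13\|z\|^2\le V\le\tfrac23\|z\|^2,\qquad\|\nabla V-z\|\le\tfrac12\|z\| .
\]
Since $\dot V=-\sum_kd_k\dot\delta_k^2\le0$, the solution stays in this ball and obeys the stated bound. On an invariant set with $\dot V=0$ all speeds and power mismatches vanish. There $\nabla V=0$, and hence $z=0$. LaSalle's principle completes the proof.

\subsection{Proof of the Tracking Certificate}
\label{app:track}

We have $NA=-I+N(I+J)$ and $\|N\xi\|\le|\xi|$. Hence, if $\|Q\|\le B$ and $Q+BN\succeq\kappa I$ with $\kappa>0$, then
\begin{align}
2\xi^TNAQ\xi&\le-2\kappa\|\xi\|^2+2B|\xi|^2+4B|\xi|\,\|\xi\|\nonumber\\
&\le-\kappa\|\xi\|^2+(2B+4B^2/\kappa)|\xi|^2 .\label{eq:weak}
\end{align}

\begin{lemma}\label{lem:smooth}
Let $x$ solve \eqref{eq:flow} on $[0,t_1]$, $t_1\le B$, with $\|x\|\le4B$ and $Q(x)+BN\succeq B^{-4}I$. Then $\int_0^{t_1}\ell\|\dot x\|^2dt\lesssim1$.
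\end{lemma}

\begin{IEEEproof}
The velocity satisfies $\ddot x=AQ(x)\dot x$. Differentiate $\ell|\dot x|^2$, use \eqref{eq:weak}, and integrate. This gives
\[
\int\ell\|\dot x\|^2\lesssim\ell_0|\dot x(0)|^2+\int|\dot x|^2 .
\]
The vector $f=\nabla V(x)$ has norm $\lesssim1$, and $\ell_0\|A\|^2\le1$. So the first term is $\lesssim1$. For the second, $\Theta N\Theta\preceq\Theta$ gives $|\dot x|^2\le2\|f\|^2+2f^T\Theta f$, and $\int f^T\Theta f=V(x(0))-V(x(t_1))\lesssim1$.
\end{IEEEproof}

Define the \emph{viscous gain} of $Q(t)$ by replacing \eqref{eq:gain} with
\begin{equation}\label{eq:visc}
\dot\xi=A(Q\xi+\mu\dot\xi+r),\qquad\xi(0)=0 .
\end{equation}
This is an ordinary differential equation, since it is equivalent to $\mu\dot\xi=((I-\mu A)^{-1}-I)(Q\xi+r)$. Gains do not increase on initial subintervals. If the viscous gain is $\gamma$ and $Q$ changes by at most $\rho<1/\gamma$, then the new viscous gain is at most $\gamma/(1-\gamma\rho)$.

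\begin{lemma}\label{lem:visc}
On $[0,t_1]$, $t_1\le B$, let $Q(t)$ be symmetric and $C^1$, with $\|Q\|\le B$, $Q+BN\succeq0$ and $\int\ell\|\dot Q\|^2\lesssim1$. If its gain is at most $\gamma$, where $1\le\gamma\lesssim1$, then its viscous gain is at most $5\gamma$.
\end{lemma}

\begin{IEEEproof}
Let $\xi$ solve \eqref{eq:visc}. Put $p=\mu\dot\xi$, $f=Q\xi+p+r$ and $X=\|\xi\|_2+\|r\|_2$. The equivalent form of \eqref{eq:visc} gives $\|p\|_2,\|f\|_2\lesssim X$. Differentiating $\mu\|\xi\|^2$ and $|\xi|^2$, and using $\|NA\|\le3$, we get
\[
\sup\mu\|\xi\|^2\lesssim X^2,\qquad\sup|\xi|^2\lesssim X^2 .
\]
Since $f^Tp=\mu f^TAf\le0$, we have $\|p\|^2\le\|r\|^2-2\mu\dot\xi^TQ\xi$. Integration by parts gives
\[
\|p\|_2^2\le\|r\|_2^2-(\mu\xi^TQ\xi)(t_1)+\int\xi^T(\eps Q+\mu\dot Q)\xi .
\]
The boundary term is at most $\mu(t_1)B|\xi(t_1)|^2\lesssim\eps X^2$. The integral is at most
\[
\eps BX^2+\sqrt\eps\,\sup(\sqrt\mu\|\xi\|)\,\|\sqrt\ell\dot Q\|_2\|\xi\|_2\lesssim\sqrt\eps X^2 .
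\]
For large $C_0$ it follows that $\|p\|_2\le\|r\|_2+X/(2\gamma)$. Now $\xi$ solves \eqref{eq:gain} with input $r+p$. Hence $\|\xi\|_2\le2\gamma\|r\|_2+X/2$, and so $\|\xi\|_2\le5\gamma\|r\|_2$.
\end{IEEEproof}

\begin{lemma}\label{lem:open}
Let $\cG$ be the map $r\mapsto\xi$ of \eqref{eq:visc} with $Q=I$. On $[0,T]$, $\|\cG\|\lesssim1$ and $\|\cG-\cG^\circ\|\lesssim\eps$.
\end{lemma}

\begin{IEEEproof}
The numerical range of $A$ lies in the half-strip $\mathrm{Re}\le0$, $|\mathrm{Im}|\le1$. For $\mathrm{Re}\,\zeta=1/B$ this gives $\|\zeta(\zeta I-A)^{-1}\|\le3B$, and therefore $\|(\zeta I-A)^{-1}A\|\le4B$. By Plancherel's theorem with the weight $\exp(-t/B)$, the gain of $Q=I$ on $[0,T]$ is at most $11B$. Lemma \ref{lem:visc} now bounds $\cG$.

Given $r$, let $\xi_j$ be the values of $\cG^\circ r$. On cell $j$ put
\[
\bar\xi(t)=\xi_j+\mu_j^{-1}\int_{t_j}^t(R_j-I)(\xi_j+r).
\]
This function is continuous and satisfies $\dot{\bar\xi}=A(\xi_j+r+\mu_j\dot{\bar\xi})$. Both $\bar\xi-\cG^\circ r$ and $(\mu-\mu_j)\dot{\bar\xi}$ have $L^2$ norm at most $2\eps\|\cG^\circ r+r\|_2$. Hence $\bar\xi=\cG(r+r')$ with $\|r'\|_2\le4\eps\|\cG^\circ r+r\|_2$. So $\|\cG^\circ r-\cG r\|_2\lesssim\eps(\|\cG^\circ r\|_2+\|r\|_2)$, and the claim follows by absorbing the small term.
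\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:track}]
\emph{Step 1: the computed path.} Suppose that (T1) passes at step $j$. Then $\|z_j+g_j\|\le3B^2$, so $\|z_{j+1}-z_j\|\le6B^2\eps\le\eta$ and $\|z_{j+1}\|\le3B$. On cell $j$, \eqref{eq:step} reads $\dot{\bar z}=A(z_j+g_j+\mu_j\dot{\bar z})$. Put $\hat Q(t)=I+H_j$ on this cell. By \eqref{eq:hess} and \eqref{eq:acc},
\begin{equation}\label{eq:path}
\begin{gathered}
\dot{\bar z}=A(\nabla V(\bar z)+\mu\dot{\bar z}+\bar r),\qquad\|\bar r\|\lesssim\eps,\\
\|\dot{\bar z}\|\lesssim1/\mu,\qquad\|\hat Q-Q(\bar z)\|\lesssim\eps .
\end{gathered}
\end{equation}

Let $\cT$ be the map $r\mapsto\xi$ of \eqref{eq:visc} with coefficient $\hat Q$, and let $\Gamma=U^T\cG U\Sigma$. From $\xi=\cG(r+U\Sigma U^T\xi)$ we obtain
\begin{align}
\cT&=\cG+\cG U\Sigma(I-\Gamma)^{-1}U^T\cG,\label{eq:T}\\
(I-\Gamma)^{-1}&=I+U^T\cT U\Sigma .\label{eq:Gamma}
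\end{align}
Extend $\hat\Gamma$ by zero on functions whose cell averages vanish. Lemma \ref{lem:open} gives $\|\Gamma-\hat\Gamma\|\lesssim\eps$.

\emph{Step 2: a comparison principle.} Suppose that (T1) passes for all $j<k$. Let $Q^\circ(t)$ be either $\hat Q(t)$ or $Q(x(t))$. Assume that on $[0,t_k]$ we have $Q^\circ+BN\succeq I/(2B^3)$ and that $Q^\circ$ has viscous gain $\lesssim1$. We claim that $\xi=x-\bar z$ satisfies $\|\xi\|<\eta$ on $[0,t_k]$.

Otherwise, let $t^*$ be the first time with $\|\xi\|=\eta$, and work on $[0,t^*]$. There $\|Q(x)-Q^\circ\|\lesssim\eta$, so Lemma \ref{lem:smooth} applies to $x$. Write $\nabla V(x)-\nabla V(\bar z)=\bar Q\xi$, where $\bar Q$ is the mean of the Hessian over the segment from $\bar z$ to $x$. Since $\|\bar Q-Q^\circ\|\lesssim\eta$, the viscous gain of $\bar Q$ is $\lesssim1$.

By \eqref{eq:path}, $\xi-\xi(0)$ solves \eqref{eq:visc} with coefficient $\bar Q$ and input $\bar Q\xi(0)-\mu\dot x-\bar r$. We also have $\int\mu^2\|\dot x\|^2\le\eps^2\ell(t^*)\int\ell\|\dot x\|^2$. Therefore
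\begin{equation}\label{eq:L2}
\int_0^{t^*}\|\xi\|^2dt\lesssim\eps^2\ell(t^*).
\end{equation}
Consider the interval $[t^*-\eps^{3/2}\ell(t^*),t^*]\cap[0,\infty)$. On it, $\bar z$ varies by $\lesssim\eps^{1/2}$ by \eqref{eq:path}. By Lemma \ref{lem:smooth} and the Cauchy--Schwarz inequality, $x$ varies by $\lesssim\eps^{3/4}$. The interval contains a point with $\|\xi\|\lesssim\eps^{1/4}$: either it contains $0$, or this follows from \eqref{eq:L2}. Thus $\eta\lesssim\eps^{1/4}=\eta^{5/4}$, which is false for large $C_0$.

\emph{Step 3: proof of (a).} Test (T2) gives
\[
\hat Q+BN\succeq(B^{-3}-\eps)(I+BN)\succeq I/(2B^3).
\]
Test (T3) gives $\|(I-\Gamma)^{-1}\|\le2B^3$, so $\|\cT\|\lesssim1$ by \eqref{eq:T}. Apply Step 2 with $Q^\circ=\hat Q$.

\emph{Step 4: proof of (b).} By \eqref{eq:hess} and Lemmas \ref{lem:smooth} and \ref{lem:visc}, the viscous gain of $Q(x)$ is at most $5B$. So Step 2 is available with $Q^\circ=Q(x)$. Suppose that the routine has reached $t_j$, with $j<k$. Then $\|z_j\|\le B+\eta$, and (T1) passes.

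Step 2 now applies on $[0,t_{j+1}]$ and gives $\|\hat Q-Q(x)\|\lesssim\eta$ there. Hence
\[
\hat Q+BN\succeq I/(2B)\succeq(I+BN)/(4B^2),
\]
and (T2) passes. It also follows that $\|\cT\|\le6B$. By \eqref{eq:Gamma}, $\|(I-\Gamma)^{-1}\|\le25B^2$, so $\|(I-\hat\Gamma)^{-1}\|\le50B^2$ and (T3) passes. Induction on $j$ finishes the proof.
\end{IEEEproof}

\subsection{Construction of the Table}
\label{app:table}

We use the following result \cite{ST}. Let $Y$ be a symmetric diagonally dominant matrix with nonnegative diagonal and $m$ nonzero entries, and let $b\in\mathrm{range}\,Y$. In an expected $m\,\mathrm{polylog}(m/\zeta)$ operations, one can find with probability $1-\zeta$ a vector $\theta$ with $\|\theta-Y^+b\|_Y\le\zeta\|Y^+b\|_Y$.

\emph{Step 1: linear measurements.} Put $\Phi_j=I+\eps(R_j-I)$, which is a contraction. Let $\mathcal X$ consist of
\begin{itemize}
\item the matrices $I$ and $Z$;
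\item the products $\Phi_{k-1}\cdots\Phi_{i+1}(R_i-I)$ of either stage;
\item such products of the first stage, multiplied on the left by a product $\Phi_{j-1}\cdots\Phi_0$ of the second.
\end{itemize}
This family has $\Pi^{O(1)}$ members and does not depend on $\cF$. By \eqref{eq:step}, every state in the Procedure is given exactly by a list
\begin{equation}\label{eq:list}
x=\sum_ic_iX_i\alpha_{e_i},\qquad X_i\in\mathcal X .
\end{equation}

For a vector $\rho$, we tabulate $\rho^TX\alpha_e$ for all $X\in\mathcal X$ and $e\in\cE$ as follows. To apply $(I-\mu A)^{-1}$ to $(\rho_u,\rho_v)$, pad $M$ and $\rho_v$ with zeros at the loads and solve
\[
(M/\mu^2+D/\mu+L)\theta=M^{1/2}\rho_v/\mu-C^T\rho_u .
\]
The result is $(\rho_u+C\theta,\,M^{1/2}\theta/\mu)$. In the norm of this diagonally dominant matrix, $\theta$ has size at most $\|\rho\|$, and its error bounds the error of the result.

The matrix $A^T$ is obtained from $A$ by reversing the sign of $v$. The matrix $Z=I-B((1+B)I+\Theta)^{-1}$ needs a solve of the same kind on the load buses. So we can compute $X^T\rho$. One further solve $L\theta=C^T(X^T\rho)_u$ gives all the numbers $\rho^TX\alpha_e=b_e^T\theta$. By \eqref{eq:units}, their errors are at most the $L$-norm error of $\theta$.

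Accuracy $\zeta\|\rho\|$ thus costs $|\cE|(\Pi\log(1/\zeta))^{O(1)}$ operations. Afterwards, $\rho^Tx$ costs one lookup per term of \eqref{eq:list}.

\emph{Step 2: two kinds of request.} Let $\Lambda\ge2$. Suppose that $x$ in \eqref{eq:list} has at most $\Lambda$ terms, with $|c_i|\le\Lambda S$ and $\|x\|\le\Lambda$. Let $u$ be its line part. Each of the following requests can be answered with failure probability $1/\Lambda$ from $(\Lambda\log(2|\cE|))^{O(1)}$ random measurements drawn independently of $x$.
\begin{itemize}
\item Estimate $\alpha_e^Tx$, $\|x\|$ or $\|u\|$ within $1/\Lambda$.
\item If $\|u\|\ge1/\Lambda$, draw $e$ with probability $u_e^2/\|u\|^2$.
\end{itemize}

For the first request, let $Y$ have $k$ rows of independent Gaussians of variance $1/k$. Then $(Yx')^T(Yx)$ estimates $x'^Tx$ with mean square error at most $2\|x'\|^2\|x\|^2/k$. For $\|u\|$, set the speed columns of $Y$ to zero.

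For the second we use exponential scaling, as in \cite{AKO,JW}. Normalize $\|u\|=1$ in the analysis. Let $\omega_e$ be independent standard exponential variables, and let $\tilde u_e=u_e/\sqrt{\omega_e}$. The numbers $\tilde u_e^{-2}$ are independent exponentials with rates $u_e^2$. So the index $e^*$ of the smallest has exactly the required law.

With probability at least $1-4p$, four events hold. The smallest of these numbers is at most $1/p$. The next one exceeds it by at least $p$. All $\omega_e$ are at least $p/|\cE|$. Finally, by Markov's inequality, $\|\tilde u\|^2\le(1+\log(|\cE|/p))/p$. In that case $|\tilde u_{e^*}|$ exceeds zero and every other $|\tilde u_e|$ by at least $\gamma\|\tilde u\|$, where $1/\gamma$ is polynomial in $1/p$ and $\log(2|\cE|)$.

Assign the lines independently to $k$ buckets, with random signs. Measure the signed sum of $\tilde u_e$ in each bucket. For each binary digit of the line index, measure also the same sums restricted to lines whose digit is one. Call $e$ heavy if $|\tilde u_e|\ge k^{-1/8}\|\tilde u\|$. The probability that two heavy lines share a bucket is at most $k^{-1/2}$. In each family of sums, the fourth moments of the contributions of the other lines add up to at most $(k^{-1/4}+3/k)\|\tilde u\|^4$.

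So for polynomially large $k$, with probability $1-p$, the heavy lines are separated and all other contributions are below $\gamma\|\tilde u\|/10$. Then $e^*$ lies in the bucket with the largest absolute sum. A digit of $e^*$ is one exactly when the restricted sum exceeds half of that sum in absolute value. This decoding tolerates further errors of $\gamma\|\tilde u\|/10$. Take $p=1/(10\Lambda)$. For both requests, $\zeta=(\Lambda S|\cE|\Pi)^{-O(1)}$ in Step 1 is accurate enough.

\emph{Step 3: the estimates.} We have $|\phi_e'(y)|\le B\min\{2,|y|\}$ and $|\phi_e''|,|\phi_e'''|\le B$. Put $\iota=\eps/B$ and
\[
\psi_e(y)=\phi_e(y)/y^2,\qquad\tilde\psi_e(y)=\phi'_e(y)/(y^2+\iota^2).
\]
Both functions are bounded and Lipschitz, with constants $(B/\eps)^{O(1)}$. For $\psi_e$ this follows from $\psi_e(y)=\int_0^1(1-t)\phi_e''(ty)\,dt$. By \eqref{eq:atoms},
\begin{gather*}
\Big\|\sum_ew_e\phi_e'(y_e)\alpha_e\alpha_e^T-\|u\|^2\,\mathbb E[\tilde\psi_e(y_e)\alpha_e\alpha_e^T]\Big\|\le\frac{B\iota}2=\frac\eps2,\\
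\|u\|^2\,\mathbb E\big[|\tilde\psi_e(y_e)|\alpha_e\alpha_e^T\big]\preceq2BI .
\end{gather*}
Replace these two expectations, and the one in \eqref{eq:sample}, by means over $q$ independent draws. For states of norm at most $3B$, the mean square errors in the Euclidean or Frobenius norm are at most $(B/\eps)^{O(1)}/q$. Choose $q=\Pi^{O(1)}$ so that, with probability $0.99$, these errors are below $\eps/4$ at every step of the Procedure.

To obtain $g_j$ and $H_j$, substitute estimates of $\|u\|$ and $y_e$. In the first stage, add the fault terms $-\sum_\cF a_e\sin\delta_e\,\alpha_e$ and $-\sum_\cF a_e\cos\delta_e\,\alpha_e\alpha_e^T$, again with estimated angles. A term $h\alpha_e\alpha_e^T$ of $H_j$ contributes the column $\sqrt{|h|}\alpha_e$ to $U_j$ and the sign of $h$ to $\Sigma_j$. The fault terms add at most $B$ to $\|U_j\|^2$. So \eqref{eq:acc} holds for a large enough $\Lambda=\Pi^{O(1)}$. If $\|u\|<1/\Lambda$, the sampled terms and their targets are both negligible, whichever lines are returned.

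The entries of $\Gamma^\circ$ are known multiples, of size $\Pi^{O(1)}$, of numbers $\alpha_e^Tx$. Here $x$ is a block of $\cG^\circ$, in the orthonormal cell basis, applied to some $\alpha_{e'}$. This is a list with one term and coefficient $\lesssim S$, and $\|x\|\lesssim1$ by Lemma \ref{lem:open}. So requests of the first kind give $\hat\Gamma$.

They also give the entries of $W=U_j^TZU_j$. The polar decomposition of $Z^{1/2}U_j$ shows that
\[
\lambda_j=1+\min\{0,\lambda_{\min}(W^{1/2}\Sigma_jW^{1/2})\}.
\]
Use the positive part $\hat W$ of the symmetrized estimate. Since $\|W^{1/2}-\hat W^{1/2}\|\le\|W-\hat W\|^{1/2}$, inverse polynomial accuracy suffices.

The Procedure makes $\Pi^{O(1)}$ requests, and this number does not depend on $\Lambda$. Reserve independent measurements for each position in the sequence of requests. The vector in a request is determined by earlier answers, so it is independent of the measurements used for it. Until the first inaccurate estimate, all states have norm at most $3B$. A union bound with a large $\Lambda=\Pi^{O(1)}$, including the failures of the solver, proves Lemma \ref{lem:table}.

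\subsection{Proof of the Budget Bounds}
\label{app:budget}

By Lemma \ref{lem:ball}, a post-fault solution that enters the ball of radius $c/6$ stays in the ball of radius $c/4$.

(a) The fault-cleared states with $s\le\tau$ form a compact subset of the region of attraction. They enter the smaller ball within a common time. For any larger $T\ge\max\{1,\tau\}$, Gronwall's inequality gives (R1) and (R3) with $B=\exp(O(T))$, where the constant depends on the network and on $\cF$. Condition (R2) holds once $B\ge S(1+1/c)$.

(b) Near the unstable equilibrium, choose smooth coordinates in which its local stable manifold is $\{\varrho=0\}$. In a small neighborhood, $|\varrho|$ grows at least at a fixed exponential rate. For $s$ close to $\tau^*$, the solution enters this neighborhood after a fixed time. By transversality, $|\varrho|$ is then at least a constant times $\tau^*-s$. It leaves after time $O(\log(1/(\tau^*-s)))$, close to the unstable branch that tends to zero. It then reaches the smaller ball in bounded time. The remaining values of $s$ are covered by compactness, and $B=\exp(O(T))$ as in (a).

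(c) Put $\beta=\cos\lambda'\le c$ and $\theta=\delta-\delta^*$, and pad $M$ with zeros. Along the trajectories,
\[
Q\succeq\beta\kappa I,\qquad V_\emptyset\ge\tfrac\beta2\|z\|^2,\qquad V_\emptyset-V_\cF\le a_\cF .
\]
The dissipation identities of the two stages give $V_\emptyset+\int_0^t\dot\theta^TD\dot\theta\le a_\cF$ at all times. This bounds $\|z\|$. It also gives $\|v\|^2\le2a_\cF$, $\int_0^\infty\|v\|^2\le\chi a_\cF$ and $\theta(s)^TD\theta(s)\le\tau a_\cF$.

After clearing, $X=\theta^TM\dot\theta+\frac12\theta^TD\theta$ satisfies
\[
\dot X\le\|v\|^2-\beta\|u\|^2,\quad X\ge-\chi a_\cF,\quad X(s)\le(\tau+\chi)a_\cF .
\]
Hence $\beta\int_s^\infty\|z\|^2\le(\tau+4\chi)a_\cF$. The smaller ball is therefore reached within the time $T=1+\tau+36(\tau+4\chi)a_\cF/\beta^3$.

Finally, apply \eqref{eq:weak} with $1/\beta$ in place of $B$. For solutions of \eqref{eq:gain} it gives
\[
\tfrac{d}{dt}|\xi|^2\le-\tfrac12\beta\kappa\|\xi\|^2+C_1(|\xi|^2+\|r\|^2),
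\]
where $C_1$ depends only on $\beta$ and $\kappa$. Gronwall's inequality bounds the gain in terms of $\beta$, $\kappa$ and $T$.

\subsection{Proof of the Quadratic Barrier}
\label{app:lower}

The symbols $\eps$, $\gamma$ and $\eta$ have a new meaning in this subsection, and $K$ is large. Let $X_i\subset\{1,\dots,q\}$ be the zero set of the $i$th vector of the first list. Let $Y_j$ be the support of the $j$th vector of the second list; we may assume that it is nonempty. We must decide whether $Y_j\subset X_i$ for some $i,j$. Put
\begin{gather*}
\eps=1/K,\quad\varphi=\arcsin\tfrac14,\quad\Delta=\tfrac\pi6-\varphi\approx0.27,\\
\gamma=\frac{\Delta}{16q},\quad\eta=\frac\Delta2-2\gamma,\quad x^*=\frac\pi2-\eta,\quad\tau=\log K .
\end{gather*}

\emph{The network.} All buses are of first order.
\begin{itemize}
\item A root has damping $\eps^{-2}$.
\item Each of $q$ hubs has damping $\eps$ and two parallel unit lines to the root.
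\item Sensor $j$ has damping $\eps^3$ and a line of capacity $\eps^2/|Y_j|$ to each hub in $Y_j$.
\item Load $j$ has damping $\eps^4$ and a line of capacity $\eps^4$ to sensor $j$.
\end{itemize}
At equilibrium the root has angle $0$, the hubs and sensors have angle $\varphi$, and the loads have angle $\varphi-x^*$. These angles define the injections. Contingency $i$ trips one of the two root lines at every hub in $X_i$. There are $O(Kq)$ lines.

Let $h_k$, $s_j$ and $l_j$ be the deviations of the hub, sensor and load angles, measured relative to the root. The speed of the root is $O(q\eps^2)$. Hence, uniformly in time,
\begin{align*}
\eps\dot h_k&=\tfrac12-n_k\sin(\varphi+h_k)+O(\eps),\\
\eps\dot s_j&=|Y_j|^{-1}\textstyle\sum_{k\in Y_j}\sin(h_k-s_j)+O(\eps),\\
\dot l_j&=\sin(x^*+s_j-l_j)-\sin x^*+O(\eps),
\end{align*}
where $n_k\in\{1,2\}$ counts the root lines in service. Rounding the equilibrium angles to $O(\log K)$ bits changes only the error terms.

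By scalar comparison, all $h_k$ and $s_j$ stay in $[-O(\eps),\Delta+O(\eps)]$, and an untripped hub has $h_k=O(\eps)$. From time $\sqrt\eps$ after a switching until the next one, each $h_k$ is within $O(\eps)$ of its target. The target is $\Delta$ if $n_k=1$ and $0$ otherwise. The same holds for a sensor whose hubs share a target.

\emph{Case 1: $Y_j\subset X_i$.} Clear fault $i$ at time $\tau$. The variable $y=4\gamma-l_j$ is at least $3\gamma$ at time $\sqrt\eps$. From then until clearing,
\[
\dot y=\cos\eta-\cos(\eta+y)+O(\eps).
\]
For $3\gamma\le y\le1$ this is at least $\frac12y\sin\eta$. So $y$ reaches $1$ in time $O(\log q)<\tau$ and does not fall below $1$ before clearing. Hence $l_j<-1/2$ at time $\tau+\sqrt\eps$. Afterwards, at $l_j=-1/2$ we have
\[
\dot l_j=\cos(\tfrac12-\eta)-\cos\eta+O(\eps)<0 .
\]
Thus $l_j$ never returns to zero, and $\tau^*\le\tau$ for contingency $i$.

\emph{Case 2: no inclusion holds.} Take any contingency and any clearing time. Every sensor has an untripped hub. At $s_j=\Delta-8\gamma$ we therefore have $\eps\dot s_j\le8\gamma-0.9\Delta/q+O(\eps)<0$. So $s_j\le\Delta-8\gamma$ at all times.

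At $l_j=-\gamma$, the difference $s_j-l_j$ lies in $[\gamma/2,2\eta-3\gamma]$, and so $\dot l_j>0$. At $l_j=\Delta+\gamma$ we have $\dot l_j<0$. Thus $-\gamma\le l_j\le\Delta+\gamma$. Only the load lines can have angles beyond $\pi/2$. From time $\sqrt\eps$ after clearing, all line angles are at most $x^*+2\gamma$ in absolute value.

In that polytope $V_\emptyset$ is strongly convex. The state therefore decays exponentially at a rate at least $K^{-O(1)}$, and some $T=K^{O(1)}$ meets the terminal condition. In bus angles, the variational equation is $D\dot\theta=-L(t)\theta$. Here $L(t)\succeq-2D$ at all times, and $L(t)\succeq0$ inside the polytope. For clearing times up to $2\tau$, all transition matrices thus have $D$-norm at most $\exp(4\tau+2)=K^{O(1)}$.

The stiffness, the conversion to the units \eqref{eq:units}, and the constants relating the norms are all $K^{O(1)}$. No rescaling of time is needed. So every contingency is $(T,B)$-regular up to $2\tau$, with $T$ and $B$ fixed powers of $K$.

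\emph{Conclusion.} Run the supposed algorithm with these $T$ and $B$. In Case 1 some answer is at most $\tau$. In Case 2 all answers are at least $2\tau-1/B>\tau$. This decides the Orthogonal Vectors instance in time $K^{2-\sigma+o(1)}$, contrary to the hypothesis.

\end{document}
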